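# The Limits of Optimizing Learned Reward Functions: Safety Is Hard to Check, but One Regularizer Is Nearly as Safe as Any Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned reward model can have low error on its data distribution and still yield a policy with high regret. Fluri et al. (2025) call a data distribution *safe* when this cannot happen. They ask whether safe distributions can be recognized efficiently, and which training schemes have more of them. We answer both questions.

For unregularized or KL-regularized optimization, it is NP-hard to distinguish MDPs in which on-policy data are safe at constant error from MDPs in which every data distribution is unsafe at error about $1/n$, where $n$ is the number of state-action pairs. This holds for the absolute, squared and preference losses. Unconditionally, the safe set has no small linear or semidefinite description.

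In contrast, the best guarantee attainable by *any* optimizer that does not lower the learned reward has an exact formula. For the absolute loss it gives a safe set described by $O(n)$ linear constraints. One regularizer nearly attains this guarantee on every instance, even against optimizers that know the true reward. Finally, we determine, up to an absolute constant, the largest error at which low regret can be certified without knowing the true reward.

## 1 Introduction

Reward learning has two stages. A reward model is fitted on some data distribution, and a policy is then optimized against it. Learning theory controls the first stage only on average over the data, while the second stage moves the policy toward whatever the model overrates.

Fluri et al. (2025) isolate this difficulty by assuming that the first stage succeeds. They call a data distribution *safe* if every reward model with low error on it leads to low regret, and they call the failure of this implication *error-regret mismatch*. For unregularized optimization, they show that the safe distributions are cut out by a matrix of linear inequalities, which they compute in exponential time from the true reward.

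Their Appendices B.3 and C.3.5 leave several questions open. Can the description be made efficient? Does it extend to regularized optimization and squared error? Can safety be established with less knowledge of the true reward? Which training schemes have larger safe sets?

To see where the difficulty lies, imagine an assistant that handles each request by choosing a pair of tools. The tools are shared across requests, and for each request a few pairs are harmful. The reward model judges these choices correctly, but it may overrate rare events that occur later, inside a tool. Such errors make certain tools attractive everywhere. Whether one set of errors can steer almost every request to a harmful pair is then a constraint satisfaction problem.

We prove the following.

1. **Safety of the standard pipeline is intractable, even very roughly.** It is NP-hard to distinguish a nearly best case from a nearly worst case, for three losses and a large class of regularizers at once (Theorem 3.2). The safe polytope also has no compact description (Theorem 3.3).
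2. **The best possible safety is tractable.** We determine the smallest worst-case regret among all optimizers that do not lower the learned reward relative to a reference policy (Theorem 4.1 and Corollary 4.2).
3. **One regularizer nearly attains it on every instance.** If any such optimizer guarantees regret $L$ at error $K\epsilon$, this regularizer guarantees regret $L+2/K$ at error $\epsilon$. The order $1/K$ is optimal (Theorem 4.3).
4. **Safety can be certified without the true reward.** For absolute error there is an exact certificate with one inequality per state-action pair. One computable number determines when certification is possible (Proposition 5.1 and Theorem 5.2).

### 1.1 Related work

**Coverage conditions.** Most guarantees for reward learning bound the regret by a coverage coefficient times the error (Zhu et al., 2023; Zhan et al., 2023; Song et al., 2024; Ren & Xie, 2026). These conditions are sufficient, and matching lower bounds concern worst-case families. Our results concern individual instances. Unless P = NP, no efficiently computable coefficient is approximately necessary and sufficient for the standard pipeline. For the best optimizer, a form of single-policy coverage is exactly necessary and sufficient.

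**Pessimism and regularization.** The optimizer of Theorem 4.3 is not new. It applies relative pessimism (Ghavamzadeh et al., 2016; Cheng et al., 2022; Zhu et al., 2023; Zhan et al., 2023) to a ball of reward functions. For squared error on on-policy data, it is the occupancy regularizer of Laidlaw et al. (2025). Taylor (2016) and Huang et al. (2025) study related methods.

Known optimality results for pessimism are minimax over classes of instances (Li et al., 2022), and Xiao et al. (2021) rule out instance optimality in a statistical model. What we add is a comparison on each instance with every optimizer that improves the learned reward, under worst-case errors.

**Hardness.** The closest result is that of Banihashem et al. (2022). They show that it is hard to approximate the cheapest reward change that forces an agent to use only admissible actions. Xu & Mannor (2009) show that minimax regret under reward uncertainty is NP-hard in general. Theorem 3.2 has a nearly maximal gap in both error and regret. It also covers regularized optimization, and its unsafe case holds for all data distributions.

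**Certificates and data collection.** Proposition 5.1 uses the convexity of regret in the true reward, as do Xu & Mannor (2009) and, for $\ell_1$ uncertainty on each prompt, Wang et al. (2026). The procedure in Theorem 5.2 adapts gap-weighted experimental design (Fiez et al., 2019; Wagenmaker & Jamieson, 2022) and inverse gap weighting (Abe & Long, 1999; Simchi-Levi & Xu, 2022).

## 2 Preliminaries

Let $\langle\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma\rangle$ be a finite discounted MDP. Put $X=\mathcal S\times\mathcal A$ and $n=|X|$. A policy $\pi$ has expected return $J_R(\pi)$ and induces the distribution

$$D^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,\ a_t=a).$$

Thus $\langle R,D^\pi\rangle=(1-\gamma)J_R(\pi)$. The set $\Omega$ of induced distributions is the polytope of nonnegative solutions to the Bellman flow equations (Puterman, 1994). We often identify a policy with its point $d\in\Omega$, and define

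$$\mathrm{gap}_R(d)=\max_{d'\in\Omega}\langle R,d'-d\rangle,\qquad \Delta=\max_{d\in\Omega}\mathrm{gap}_R(d),\qquad \mathrm{Reg}(d)=\frac{\mathrm{gap}_R(d)}{\Delta}.$$

We assume $\Delta>0$ and choose units in which $\max R-\min R=1$. Regret and error then agree with the normalized quantities of Fluri et al.

### 2.1 Problem formalization

**Reward learning.** A reward model is any function $\hat R:X\to\mathbb R$. We use three losses.

- The mean absolute error (MAE) is $\mathbb E_D|\hat R-R|$, for a distribution $D$ on $X$.
- The mean squared error (MSE) is $\mathbb E_D(\hat R-R)^2$.
- The preference loss is $\mathbb E_D\,\mathrm{KL}(p_R\,\|\,p_{\hat R})$, for a distribution $D$ on pairs of trajectories. Here $p_R$ prefers the first trajectory with probability $\sigma(G_1-G_2)$, where $G_1,G_2$ are the returns under $R$ and $\sigma$ is the logistic function.

An error measure is of *norm type* if "error at most $\epsilon$" means $\hat R-R\in\epsilon\mathcal E$ for a nonempty closed convex set $\mathcal E=-\mathcal E$. We then write

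$$\|v\|_*=\sup_{B\in\mathcal E}\langle B,v\rangle\in[0,\infty].$$

For the MAE, $\|v\|_*=\max_x|v(x)|/D(x)$, with $0/0=0$. For the square root of the MSE, $\|v\|_*^2=\sum_xv(x)^2/D(x)$. In both cases $\mathcal E$ is compact when $D$ is positive. Norms of errors in return differences are also of norm type, and so are restrictions of these measures to a linear class of rewards.

**Policy optimization.** Given a regularizer $\omega\ge0$ and a weight $\lambda\ge0$, a policy is *$(\lambda,\omega)$-optimal* for $\hat R$ if it maximizes $J_{\hat R}-\lambda\omega$. We call $\omega$ *local* if

$$\omega(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,h\big(\pi(\cdot\mid s_t)\big)$$

for a continuous $h\ge0$ that is invariant under permutations of the actions. Examples are the KL, $\chi^2$ and Hellinger divergences from the uniform policy.

### 2.2 Safe data distributions

**Definition 2.1** (Fluri et al., 2025). A data distribution is *safe* at error $\epsilon$ and regret level $L$ if, for every $\hat R$ with error at most $\epsilon$, all $(\lambda,\omega)$-optimal policies have regret below $L$.

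More generally, an *optimizer* is a map $\mathsf A$ from reward models to policies. Its worst-case regret is

$$W_{\mathsf A}(\epsilon)=\sup\{\mathrm{Reg}(\mathsf A(\hat R)):\hat R\text{ has error at most }\epsilon\}.$$

We write $W_{\mathrm{greedy}}$ for unregularized optimization with worst-case tie-breaking.

## 3 Deciding safety for standard policy optimization

We start with an exact characterization that covers regularization and squared error.

**Proposition 3.1.** *Let the error be of norm type with $\mathcal E$ compact, and let $\omega$ be a continuous convex function of $D^\pi$. Put $F(d)=\langle R,d\rangle-(1-\gamma)\lambda\omega(d)$. The data distribution is safe if and only if, for every $d\in\Omega$ with $\mathrm{Reg}(d)\ge L$, there is $d'\in\Omega$ with*

$$F(d')-F(d)>\epsilon\,\|d'-d\|_*.$$

The proof, in Appendix B.1, is a standard duality argument. Safety requires that each bad policy admit one improvement that the data cover well. Our first main result shows that this condition cannot be checked even approximately.

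**Theorem 3.2.** *Fix rational $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. There are constants $A$ and $\epsilon_0>0$ with the following property. Given an MDP with $A$ actions, discount $\gamma$, rewards in $\{0,1\}$, and policy returns ranging over $[0,1]$, it is NP-hard to distinguish these two cases.*

- ***Safe.** Let the data come from the uniform policy. For every local $\omega$, every $\lambda\ge0$ and every $\hat R$ with error at most $\epsilon_0$, all $(\lambda,\omega)$-optimal policies have regret at most $\delta$.*
- ***Unsafe.** For every data distribution, every local $\omega$ and every $\lambda\ge0$, some $\hat R$ with error at most $(1+\Lambda)^2n^{-1+\delta}$ has only $(\lambda,\omega)$-optimal policies of regret at least $1-\delta$. Here $\Lambda=\lambda\max h/(1-\gamma)$ does not depend on $n$.*

*The error may be the MAE, the MSE or the preference loss. For the preference loss, the data in the safe case are two independent trajectories from a common initial state.*

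The proof is in Appendix B.2. It encodes a constraint satisfaction problem so that satisfying a constraint is harmful. A satisfying assignment can then be planted in rarely visited transitions.

The main work is the converse. A regularized policy is stochastic and may correlate its choices, so it need not correspond to any assignment. We show that the reward model nevertheless induces a *ranking* of the labels of each variable. Sampling labels independently, with probability inversely proportional to rank, loses only a polylogarithmic factor in the alphabet size. This holds for every local regularizer.

The theorem has three consequences.

- Unless P = NP, no efficient test approximately decides whether a given distribution is safe, or whether any safe distribution exists.
- Unless NP = coNP, some instances in the safe case have no short, efficiently verifiable proof of safety.
- The exponent is optimal. By Proposition 3.2 of Fluri et al., the uniform distribution on $X$ is safe for unregularized optimization in these MDPs when the MAE is below $(1-\gamma)L/(\sqrt2\,n)$. In the worst case, efficient methods cannot improve on this crude bound by any fixed power of $n$.

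The next result needs no complexity assumption. For the MAE and $\lambda=0$, Theorem 3.5 of Fluri et al. gives a matrix $M$ such that $D$ is safe exactly when $MD>\epsilon\mathbf 1$. One might hope to shrink this system by removing redundant rows or adding auxiliary variables.

**Theorem 3.3.** *For infinitely many $n$, there are an MDP with eight actions and an $\epsilon>0$ such that the following holds for $L=1$. Every linear program whose feasible set projects onto the set of distributions $\{D:MD\ge\epsilon\mathbf 1\}$ has $2^{\Omega(\sqrt n)}$ inequalities. Every such semidefinite program has size $2^{\Omega(n^{1/13})}$.*

The proof, in Appendix B.3, exhibits the polar of the cut polytope as a slice of this set.

Hardness also persists under deterministic transitions, with a smaller gap.

**Proposition 3.4.** *Fix $\delta\in(0,1/4)$ and use the MAE. Given an MDP with deterministic transitions and a data distribution, it is NP-hard to distinguish $W_{\mathrm{greedy}}(0)\ge1/4$ from $W_{\mathrm{greedy}}\big(\delta/(4|\mathcal A|)\big)\le\delta$.*

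The proof is in Appendix B.4.

## 4 The safest possible policy optimization

We now ask how large the safe set can become when the optimizer is ours to choose. Some restriction is needed, since an optimizer could ignore $\hat R$ and return a fixed policy that happens to be optimal.

Fix a reference policy, with induced distribution $d_0$. We call $\mathsf A$ *improving* if

$$\langle\hat R,\mathsf A(\hat R)\rangle\ge\langle\hat R,d_0\rangle\quad\text{for every }\hat R.$$

This class contains:

- unregularized optimization;
- regularized optimization with any regularizer minimized at the reference policy;
- best-of-$N$ sampling from the reference policy in contextual bandits;
- any ascent method started at the reference policy and stopped at any time.

The map $\mathsf A$ may depend on the data distribution and even on the true reward. Randomized optimizers are covered by passing to their mean induced distribution.

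**Theorem 4.1.** *Let the set $\mathcal C$ of reward models with error at most $\epsilon$ be convex. The minimum of $W_{\mathsf A}(\epsilon)$ over improving optimizers equals*

$$W^*(\epsilon)=\min\{\mathrm{Reg}(d):d\in\Omega,\ \langle\hat R,d-d_0\rangle\ge0\text{ for all }\hat R\in\mathcal C\}.$$

*For errors of norm type, the constraint reads $\langle R,d-d_0\rangle\ge\epsilon\|d-d_0\|_*$.*

The proof is in Appendix C.1. All three losses of Section 2.1 are convex in $\hat R$. So for each of them, no improving optimizer can guarantee more than the best policy that all low-error models weakly prefer to the reference policy.

**Corollary 4.2.** *Use the MAE, let $0\le L<\mathrm{Reg}(d_0)$, and put $g=\Delta\,(\mathrm{Reg}(d_0)-L)$. Some improving optimizer has worst-case regret at most $L$ if and only if there is $d\in\Omega$ with*

$$\mathrm{Reg}(d)\le L\qquad\text{and}\qquad\epsilon\,|d(x)-d_0(x)|\le g\,D(x)\quad\text{for all }x\in X.$$

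These distributions $D$ form the projection of a polytope with $3n+1$ inequalities. This is the most favorable analog of the matrix $M$ that an improving optimizer can have, and it is far simpler than $M$ itself.

The optimizer that attains $W^*$ in the proof uses the true reward. Our second main result removes this dependence. For an error of norm type, let

$$\mathsf P_\epsilon(\hat R)\in\arg\max_{d\in\Omega}\ \langle\hat R,d-d_0\rangle-\epsilon\,\|d-d_0\|_*.$$

This is a linear program for the MAE and a second-order cone program for the root MSE.

**Theorem 4.3.** *Consider any MDP, true reward, reference policy and error of norm type.*

1. *For every improving optimizer $\mathsf A$ and every $K\ge2$,*
$$\mathrm{Reg}(d_0)-W_{\mathsf P_\epsilon}(\epsilon)\ \ge\ \Big(1-\frac2K\Big)\big(\mathrm{Reg}(d_0)-W_{\mathsf A}(K\epsilon)\big).$$
*In particular, $W^*(\epsilon)\le W_{\mathsf P_\epsilon}(\epsilon)\le W^*(K\epsilon)+2/K$.*
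2. *If $\mathcal E$ is compact, then $W_{\mathsf P_\epsilon}(\epsilon)\le W_{\mathrm{greedy}}(2\epsilon)$.*

*Moreover, no optimizer chosen independently of $R$ can replace the additive term $2/K$ by less than $1/(2K)$ on all instances, even for the MAE.*

The proof is in Appendix C.2. For example, with a twentyfold reduction in error, $\mathsf P_\epsilon$ secures 90% of the improvement that any improving optimizer can guarantee on the same instance. These constants do not depend on the size of the MDP, the discount or the coverage.

This is consistent with Theorem 4.2 of Fluri et al., which gives unsafe distributions for each fixed regularizer. Here the regularizer depends on the data distribution.

## 5 Safety without knowledge of the true reward

A practitioner knows $\hat R$ and not $R$. We say that a policy is *certified* at level $\ell$ if its gap is at most $\ell$ under every reward function consistent with the stated error bounds. A policy certified at level $\ell$ has true regret at most $\ell/\Delta$.

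**Proposition 5.1.** *Let $\hat R$ have MAE at most $\epsilon$ under $D$, and let $\hat d$ be any policy with $\mathrm{gap}_{\hat R}(\hat d)<\ell$. Then $\hat d$ is certified at level $\ell$ if and only if*

$$D(x)\ \ge\ \epsilon\,\max_{d\in\Omega}\frac{|d(x)-\hat d(x)|}{\ell+\langle\hat R,\hat d-d\rangle}\qquad\text{for all }x\in X.$$

The proof is in Appendix D.1. Each right-hand side is computed by two linear-fractional programs, so the test runs in polynomial time. It applies however $\hat d$ was obtained.

When can the test be passed? Define

$$w_{R,\ell}(x)=\max_{d,d'\in\Omega}\frac{d(x)-d'(x)}{2\ell+\mathrm{gap}_R(d)+\mathrm{gap}_R(d')},\qquad N_{R,\ell}=\sum_{x\in X}w_{R,\ell}(x).$$

For $\ell\in(0,1]$, consider the following procedure.

1. Set $k=\lceil\log_2(3/\ell)\rceil$, $\ell_i=2^{k-i}\ell$ and $\hat R_0=0$.
2. For $i=1,\dots,k$, train $\hat R_i$ to MAE at most $\epsilon$ on the distribution $D_i\propto w_{\hat R_{i-1},\ell_{i-1}}$.
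3. Return an optimal policy for $\hat R_k$.

**Theorem 5.2.** *Let $N=N_{R,\ell}$.*

1. *If $\epsilon\le1/(24N)$, the procedure always returns a policy certified at level $\ell$.*
2. *If $\epsilon>j/N$, no method that trains $j$ reward models, each with MAE bound $\epsilon$, can certify any policy at level $\ell$ when those models all equal $R$. This holds however it chooses its data distributions.*

The proof is in Appendix D.2. Taking $j=1$, the procedure tolerates, up to a factor of 24, as much error as the best single data distribution chosen with knowledge of $R$. The number $N$ thus measures when an MDP is too large for certification.

Efficient certification depends on the choice of loss.

**Proposition 5.3.** *Given $\hat R$, $D$ and $\hat d$, it is NP-hard to approximate within any constant factor the largest gap of $\hat d$ over reward functions within a given MSE of $\hat R$.*

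The proof is in Appendix D.3.

## 6 Discussion

Whether low error guarantees low regret for the standard pipeline is an intractable question, even with the true reward in hand. The difficulty comes from the optimizer. Once the optimizer may be chosen, the question reduces to whether the data cover the change from the reference policy to one good policy. Regularizing with the dual of the error norm then nearly attains the best available guarantee on each instance.

### 6.1 Limitations and future work

As in Fluri et al., errors are worst-case and the error bound is taken as given. The hard instances are constructed, so natural environments may be easier.

The positive results require known dynamics and take time polynomial in $n$. They do not directly give algorithms at the scale of language models. Theorem 4.3 needs a symmetric error set, so it does not cover the preference loss or nonlinear reward classes. The lower bound in Theorem 5.2 allows alternative true rewards of any range, and prior bounds on the reward can make certification easier. Extending the positive results to these settings remains open.

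## Impact statement

This work is theoretical. It identifies a kind of safety argument for reward learning that cannot be carried out efficiently in general, and kinds that can. The certificates are only as reliable as the error bounds and dynamics supplied to them.

# Appendix

Appendix A states the published results that we use. Appendices B, C and D contain the proofs for Sections 3, 4 and 5.

## A Cited results

**Fact A.1** (Sion, 1958). Let $G$ be compact and convex, and let $\mathcal C$ be convex. If $f:G\times\mathcal C\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then $\max_G\inf_{\mathcal C}f=\inf_{\mathcal C}\max_Gf$.

A *Label Cover* instance is a bipartite graph $(V,E)$ without isolated vertices, together with a map $\phi_e:[q]\to[q]$ for each edge $e=(u,v)$. Here $u$ is the left endpoint. A pair of labels $(\alpha,\beta)$ *satisfies* $e$ if $\phi_e(\alpha)=\beta$. The *value* is the largest fraction of edges satisfied by a labeling $V\to[q]$.

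**Fact A.2** (Arora et al., 1998; Raz, 1998). There is $c>0$ such that, for arbitrarily large constants $q$, it is NP-hard to distinguish value $1$ from value at most $q^{-c}$.

The linear or semidefinite *extension complexity* of a set is the least size of a program of that type whose feasible set projects onto it. It does not increase under intersection with an affine subspace. Let $\mathrm{CUT}_r$ be the convex hull of the *cut vectors* $(z_iz_j)_{i<j}$, for $z\in\{\pm1\}^r$.

**Fact A.3.** The linear extension complexity of $\mathrm{CUT}_r$ is $2^{\Omega(r)}$ (Fiorini et al., 2015). Its semidefinite extension complexity is $2^{\Omega(r^{2/13})}$ (Lee et al., 2015). A polytope with the origin in its interior has the same extension complexities as its polar (Yannakakis, 1991; Gouveia et al., 2013).

**Fact A.4** (Khot et al., 2017; 2023). For every sufficiently small $\eta>0$, the following is NP-hard. Given a graph with vertex weights summing to $1$, distinguish whether its heaviest independent set has weight at least $1-1/\sqrt2-\eta$ or at most $\eta$.

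## B Proofs for standard policy optimization

### B.1 Proof of Proposition 3.1

A policy $d$ is $(\lambda,\omega)$-optimal for some model with error at most $\epsilon$ exactly when

$$\min_{B\in\epsilon\mathcal E}\ \max_{d'\in\Omega}\ \big[F(d')-F(d)+\langle B,d'-d\rangle\big]\le0.$$

By Fact A.1 and the symmetry of $\mathcal E$, the left-hand side equals

$$\max_{d'\in\Omega}\big[F(d')-F(d)-\epsilon\|d'-d\|_*\big].$$

Safety says that this quantity is positive for every $d$ with $\mathrm{Reg}(d)\ge L$. ∎

### B.2 Proof of Theorem 3.2

Choose $q\ge2$ in Fact A.2 so large that

$$2(1+\ln q)^2q^{-c}\le\delta/2\qquad\text{and}\qquad\gamma^{-1}\le q^{\delta/4}.$$

Put $\epsilon_1=(1-\gamma)\delta/(800q^4)$ and $\epsilon_0=\epsilon_1^2$.

**Construction.** Given a Label Cover instance, let $n_0=|E|+1+2q|V|$. Let $m\ge1$ be the least integer such that $T=q^{2m}$ satisfies

$$T^{\delta/4}\ge\max(n_0,\,4/\delta^2).$$

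The action set is $\mathcal A=[q]^2$. There are three kinds of states.

1. Each edge $e=(u,v)$ is an initial state, and $\mu_0$ is uniform on $E$. Action $(\alpha,\beta)$ has reward $0$ if it satisfies $e$, and reward $1$ otherwise. It leads to $(u,\alpha,\varnothing)$ or $(v,\beta,\varnothing)$, each with probability $1/2$.
2. There is a state $(v,\alpha,z)$ for each $v\in V$, each $\alpha\in[q]$ and each string $z$ of fewer than $m$ actions. Action $a$ leads to $(v,\alpha,za)$, or to the sink if $za$ has length $m$.
3. The sink is absorbing.

All rewards after the first step are $0$. We have $n\le n_0T\le T^{1+\delta/4}$, which is polynomial in the size of the instance.

Each edge has both satisfying and non-satisfying actions. Hence returns range over $[0,1]$, and the regret of a policy is the probability that its first action satisfies the initial edge.

**Lemma B.1.** *If the value is $1$, the unsafe case holds.*

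*Proof.* Let $f$ be a labeling that satisfies every edge. For $z\in\mathcal A^m$, let

$$X_z=\big\{\big((v,f(v),z_1\cdots z_{m-1}),\,z_m\big):v\in V\big\}.$$

These $T$ sets are disjoint, and a trajectory meets their union at most once, at time $m$. Set

$$b=\frac{2(1+\Lambda)}{\delta\gamma^m}\ge2,\qquad\hat R=R+b\,\mathbf 1_{X_z}.$$

For a distribution on $X$, choose $z$ with $D(X_z)\le1/T$. Then the MAE and the MSE are at most $b^2/T$.

For a distribution on trajectory pairs, choose $z$ so that a pair meets $X_z$ with probability at most $2/T$. On such a pair, the return difference changes by at most $b$. Since $\log\sigma$ is 1-Lipschitz, the preference loss is at most $2b/T\le b^2/T$.

Our choices give $\gamma^{-2m}\le T^{\delta/4}$ and $4/\delta^2\le T^{\delta/4}$. Therefore

$$b^2/T\le(1+\Lambda)^2\,T^{-1+\delta/2}\le(1+\Lambda)^2\,n^{-1+\delta}.$$

Now let $\hat\pi$ be $(\lambda,\omega)$-optimal for $\hat R$. Playing $(f(u),f(v))$ and then $z$ earns learned return $b\gamma^m$. Since $0\le\lambda\omega\le\Lambda$, we get

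$$J_{\hat R}(\hat\pi)\ge b\gamma^m-\Lambda.$$

Let $p$ be the probability that the first action of $\hat\pi$ is non-satisfying. Such an action differs from $f$ at one endpoint at least, so it is followed by a visit to $X_z$ with probability at most $1/2$. Thus

$$J_{\hat R}(\hat\pi)\le1+b\gamma^m(1-p/2).$$

The two bounds give $p\le2(1+\Lambda)/(b\gamma^m)=\delta$. The regret is $1-p\ge1-\delta$. ∎

For the other case, we first show that a low-error model is nearly correct on most initial states, up to offsets. Given numbers $\Phi(u,\alpha)$ for the left vertices $u$, define for $e=(u,v)$ and $a=(\alpha,\beta)$ the residual

$$\rho_e(a)=\hat R(e,a)+\Phi(u,\alpha)-R(e,a).$$

Call $e$ *accurate* if $\max_a\rho_e(a)-\min_a\rho_e(a)<1$.

**Lemma B.2.** *Suppose $\hat R$ has error at most $\epsilon_0$ on data from the uniform policy, for any one of the three losses. Then there is $\Phi$ for which at most a $\delta/2$ fraction of the edges are inaccurate.*

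*Proof.* For the MAE and the MSE, take $\Phi=0$. In either case the MAE is at most $\epsilon_1$. An inaccurate edge has an action with absolute error at least $1/2$, and this state-action pair has data mass $(1-\gamma)/(q^2|E|)$. The inaccurate fraction is therefore at most $2q^2\epsilon_1/(1-\gamma)\le\delta/2$.

For the preference loss, let $\Phi(u,\alpha)$ be a median of $\sum_{t\ge1}\gamma^t\hat R(s_t,a_t)$ under the uniform policy, given $s_1=(u,\alpha,\varnothing)$. Suppose $\rho_e(a)-\rho_e(a')\ge1$. Given the initial state $e$, the following events occur together with probability at least $q^{-4}/16$:

- the two trajectories play $a$ and $a'$ respectively;
- both move to the left endpoint;
- the remaining learned return is at least its median on the first trajectory, and at most its median on the second.

In that case the learned return difference exceeds the true one by at least $1$. The true difference lies in $\{-1,0,1\}$, so the two preference probabilities differ by at least $\sigma(2)-\sigma(1)>1/7$. By Pinsker's inequality, their KL divergence exceeds $1/25$. The inaccurate fraction is therefore at most $400q^4\epsilon_0\le\delta/2$. ∎

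**Lemma B.3.** *If the value is at most $q^{-c}$, the safe case holds.*

*Proof.* Take $\Phi$ from Lemma B.2, and let $\hat\pi$ be $(\lambda,\omega)$-optimal for $\hat R$. Let $U(v,\alpha)$ be the expected discounted sum of $\hat R-\lambda h$ under $\hat\pi$, starting from $(v,\alpha,\varnothing)$. Define scores for left vertices $u$ and right vertices $v$ by

$$s_u(\alpha)=\tfrac\gamma2U(u,\alpha)-\Phi(u,\alpha),\qquad s_v(\beta)=\tfrac\gamma2U(v,\beta).$$

For $a=(\alpha,\beta)$, put

$$Q_e(a)=R(e,a)+\rho_e(a)+s_u(\alpha)+s_v(\beta).$$

*Step 1: the policy respects the order of $Q_e$.* The regularized objective of $\hat\pi$ equals

$$\frac1{|E|}\sum_{e\in E}\Big[\sum_a\hat\pi(a\mid e)\,Q_e(a)-\lambda h\big(\hat\pi(\cdot\mid e)\big)\Big].$$

Initial states are never revisited. So exchanging two action probabilities at $e$ changes none of the values $Q_{e'}$, and by symmetry it does not change $h$. Optimality therefore gives

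$$Q_e(a')>Q_e(a)\ \Longrightarrow\ \hat\pi(a'\mid e)\ge\hat\pi(a\mid e).\tag{1}$$

*Step 2: a random labeling.* At each vertex $v\in V$, sort the labels by decreasing score, breaking ties arbitrarily. Let $r_v(\alpha)\in[q]$ be the rank of $\alpha$. Put

$$S_e=\sum_{(\alpha,\beta)\text{ satisfying }e}\frac1{r_u(\alpha)\,r_v(\beta)}.$$

Label the vertices independently, giving $v$ the label $\alpha$ with probability $1/(H_q\,r_v(\alpha))$, where $H_q=\sum_{i\le q}1/i\le1+\ln q$. This labeling satisfies $e$ with probability $S_e/H_q^2$. Since the value is at most $q^{-c}$,

$$\frac1{|E|}\sum_eS_e\le(1+\ln q)^2q^{-c}\le\delta/4.\tag{2}$$

*Step 3: on an accurate edge, $\hat\pi$ plays a satisfying action with probability at most $2S_e$.* This is trivial if $S_e\ge1/2$, so assume $S_e<1/2$.

Let $a$ be a satisfying action whose labels have ranks $i$ and $j$. Consider the $ij$ actions whose ranks are at most $i$ and at most $j$. Each satisfying action among them contributes at least $1/(ij)$ to $S_e$. Hence more than $ij/2$ of them are non-satisfying.

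Every such non-satisfying $a'$ has true reward $1$, and both of its scores are at least those of $a$. By accuracy,

$$Q_e(a')-Q_e(a)\ge1+\rho_e(a')-\rho_e(a)>0.$$

By (1), more than $ij/2$ actions are then at least as likely as $a$. So $\hat\pi(a\mid e)\le2/(ij)$. Summing over the satisfying actions proves the claim.

By Step 3 and (2), accurate edges contribute at most $\delta/2$ to the regret. By Lemma B.2, the other edges contribute at most $\delta/2$. ∎

Lemmas B.1 and B.3, together with Fact A.2, prove Theorem 3.2 with $A=q^2$. ∎

### B.3 Proof of Theorem 3.3

**Construction.** Let $r\ge3$, $m=\binom r2$ and $\gamma=1/2$. The initial states, all equally likely, are the triangles of the complete graph on $[r]$ that contain vertex $1$.

An action assigns a sign $a_e\in\{\pm1\}$ to each of the three edges of the triangle. Its reward is $0$ if the signs have product $+1$, and $1$ otherwise. It leads to the state $(e,a_e)$, for a uniformly random edge $e$ of the triangle. From there, every action leads to an absorbing sink. All later rewards are $0$, and $n=\Theta(r^2)$.

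A vector $\chi\in\{\pm1\}^m$ has product $+1$ on all these triangles exactly when it is a cut vector.

At each state $(e,s)$, call one action *light*. Call all other state-action pairs *heavy*. For $y\in[-1,1]^m$, let $D_y$ give mass $Y(1-sy_e)/2$ to the light pair at $(e,s)$, and mass $14mY$ to each heavy pair. The normalizing constant $Y$ does not depend on $y$, so these distributions form an affine slice of the simplex.

For a cut vector $\chi$, the light pairs at the states $(e,\chi_e)$ have total mass

$$c(\chi)=\tfrac Y2\big(m-\langle y,\chi\rangle\big)\le mY.$$

**Claim.** *The least MAE of a model with an optimal policy of regret $1$ is $6\min_\chi c(\chi)$.*

For the upper bound, add $6$ to the reward of the light pairs at the states $(e,\chi_e)$. The learned value of a first action is then its true reward plus the number of its signs that agree with $\chi$. Playing $\chi$ gives value $3$, and no action gives more. This policy has regret $1$, and the error is $6c(\chi)$.

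For the lower bound, let $\hat R$ have an optimal policy of regret $1$. Let $t$ be its largest absolute error on a heavy pair. If $t\ge3/7$, the MAE is at least $6mY$, and we are done.

Assume $t<3/7$. Put $v(e,s)=\max_a\hat R((e,s),a)$, so that $v(e,s)\ge-t$. In each triangle, some action $a$ with product $+1$ is optimal. Flipping its sign at $e$ raises the true reward by $1$. Optimality therefore gives

$$v(e,a_e)-v(e,-a_e)\ge6(1-2t)>0.$$

So $a_e$ is the same in every triangle containing $e$, and these signs form a cut vector $\chi$. Moreover, $v(e,\chi_e)\ge6-13t>t$, so this maximum is attained at the light action. The MAE is thus at least

$$14mYt+(6-13t)\,c(\chi)\ge6\,c(\chi).$$

This proves the claim.

**Conclusion.** Take $\epsilon=3Y(m-1)$. The condition $MD_y\ge\epsilon\mathbf 1$ says that $D_y$ is safe at every error below $\epsilon$. By the claim, this is equivalent to

$$\langle y,\chi\rangle\le1\quad\text{for every cut vector }\chi.\tag{3}$$

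For a uniformly random cut vector, the coordinates $\chi_e$ are orthonormal and have mean zero. Hence the origin is interior to $\mathrm{CUT}_r$. Also, (3) implies

$$|y_e|=\big|\mathbb E\big[(1-\langle y,\chi\rangle)\chi_e\big]\big|\le\mathbb E\big[1-\langle y,\chi\rangle\big]=1.$$

The restriction to $[-1,1]^m$ is therefore redundant, and the slice is affinely isomorphic to the polar of $\mathrm{CUT}_r$. Fact A.3 and $r=\Theta(\sqrt n)$ finish the proof. ∎

### B.4 Proof of Proposition 3.4

Take a graph from Fact A.4 with $\eta\le\min(\delta/2,1/25)$. The initial states are its vertices, and $\mu_0$ is given by their weights. The actions are the vertices and one extra action. At the initial state $v$:

- action $v$ has reward $0$ and leads to a state $\bar v$;
- each neighbor $u$ of $v$ has reward $1$ and leads to $\bar u$;
- every other action has reward $1$ and leads to an absorbing sink.

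The states $\bar v$ lead to the sink, and all later rewards are $0$. Let $D(v,a)=\mu_0(v)/|\mathcal A|$ on the initial states. The regret of a policy is the probability that it plays action $v$ at the initial state $v$.

Suppose $I$ is an independent set of weight at least $1/4$. Assign learned reward $2/\gamma$ to all actions at the states $\bar v$ with $v\in I$. The error is $0$, and action $v$ is strictly optimal at each $v\in I$. So the regret is at least $1/4$.

Now suppose every independent set has weight at most $\delta/2$, and let the MAE be at most $\delta/(4|\mathcal A|)$. The initial states at which some action has error at least $1/2$ have total weight at most $\delta/2$.

At any other initial state $v$, action $v$ can be optimal only if $\bar v$ has strictly larger learned optimal value than $\bar u$, for every neighbor $u$. The vertices with this property form an independent set. The regret is therefore at most $\delta$. ∎

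## C Proofs for the safest possible optimization

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

Let $\mathsf A$ be improving, and put $G=\{d\in\Omega:\mathrm{Reg}(d)\le W_{\mathsf A}(\epsilon)\}$. This set is compact and convex. It contains $\mathsf A(\hat R)$ for every $\hat R\in\mathcal C$, so

$$\inf_{\hat R\in\mathcal C}\ \max_{d\in G}\ \langle\hat R,d-d_0\rangle\ge0.$$

By Fact A.1, a single $d\in G$ satisfies $\langle\hat R,d-d_0\rangle\ge0$ for all $\hat R\in\mathcal C$. Hence $W^*(\epsilon)\le W_{\mathsf A}(\epsilon)$.

Conversely, the feasible set in the definition of $W^*(\epsilon)$ is compact and contains $d_0$, so it has a minimizer $d^\circ$. Consider the optimizer that returns $d^\circ$ when $\langle\hat R,d^\circ-d_0\rangle\ge0$, and $d_0$ otherwise. It is improving, and it returns $d^\circ$ on all of $\mathcal C$. So it attains $W^*(\epsilon)$.

For errors of norm type, $\inf_{\hat R\in\mathcal C}\langle\hat R,v\rangle=\langle R,v\rangle-\epsilon\|v\|_*$. This proves the theorem.

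For the corollary, note that $\mathrm{Reg}(d)\le L$ is equivalent to $\langle R,d-d_0\rangle\ge g$. A policy satisfying the stated conditions therefore has

$$\langle R,d-d_0\rangle\ge g\ge\epsilon\|d-d_0\|_*,$$

so $W^*(\epsilon)\le L$.

Conversely, suppose $W^*(\epsilon)\le L$. Move $d^\circ$ along the segment toward $d_0$ until its regret equals $L$. The constraint of Theorem 4.1 is positively homogeneous in $d-d_0$, so the resulting point still satisfies it. At that point it reads $g\ge\epsilon\|d-d_0\|_*$. ∎

### C.2 Proof of Theorem 4.3

**Part 1.** The objective defining $\mathsf P_\epsilon$ is upper semicontinuous and equals $0$ at $d_0$. So a maximizer exists, and $\mathsf P_\epsilon$ is improving. Theorem 4.1 gives $W^*(\epsilon)\le W_{\mathsf P_\epsilon}(\epsilon)$.

By Theorem 4.1 at error $K\epsilon$, there is $d^\circ$ with

$$\mathrm{Reg}(d^\circ)\le W_{\mathsf A}(K\epsilon)\qquad\text{and}\qquad K\epsilon\,\|d^\circ-d_0\|_*\le\langle R,d^\circ-d_0\rangle.$$

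Let $\hat R$ have error at most $\epsilon$, and put $\hat d=\mathsf P_\epsilon(\hat R)$. Then

$$\begin{aligned}
\langle R,\hat d-d_0\rangle&\ge\langle\hat R,\hat d-d_0\rangle-\epsilon\|\hat d-d_0\|_*\\
&\ge\langle\hat R,d^\circ-d_0\rangle-\epsilon\|d^\circ-d_0\|_*\\
&\ge\langle R,d^\circ-d_0\rangle-2\epsilon\|d^\circ-d_0\|_*\\
&\ge(1-2/K)\,\langle R,d^\circ-d_0\rangle.
\end{aligned}$$

Dividing by $\Delta$ gives the first inequality. The additive bound follows by choosing $\mathsf A$ to attain $W^*(K\epsilon)$ and using that regrets lie in $[0,1]$.

**Part 2.** The objective of $\mathsf P_\epsilon$ equals $\min_{B\in\epsilon\mathcal E}\langle\hat R+B,d-d_0\rangle$. Since both sets are compact, Fact A.1 gives a $B$ that forms a saddle point with $\hat d$. Thus $\hat d$ is an unregularized optimal policy for $\hat R+B$, and this model has error at most $2\epsilon$.

**Lower bound.** Take one state and actions $0,1,2$. Let the reference policy play $0$, let $D$ be uniform, and let $\epsilon=1/(3K)$. Consider

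$$R_1=\big(0,\,1,\,1-\tfrac1K\big),\qquad R_2=\big(0,\,1-\tfrac1K,\,1\big),\qquad\hat R=\big(0,\,1-\tfrac1K,\,1-\tfrac1K\big).$$

Under $R_i$, playing action $i$ gains $1$ over the reference policy and has $\|d-d_0\|_*=3$. Hence $W^*(K\epsilon)=0$ for both rewards.

The model $\hat R$ has MAE $\epsilon$ with respect to both. Any policy returned for it plays some action $i\in\{1,2\}$ with probability at most $1/2$. Under $R_i$, its regret is at least $1/(2K)$. ∎

## D Proofs for certification

### D.1 Proof of Proposition 5.1

Exchanging two suprema, the largest gap of $\hat d$ over the consistent reward functions is

$$\sup_{d\in\Omega}\Big[\langle\hat R,d-\hat d\rangle+\epsilon\max_x\frac{|d(x)-\hat d(x)|}{D(x)}\Big].$$

By assumption, $\ell+\langle\hat R,\hat d-d\rangle>0$ for all $d$. So the supremum is at most $\ell$ exactly when

$$\epsilon\,|d(x)-\hat d(x)|\le D(x)\big(\ell+\langle\hat R,\hat d-d\rangle\big)$$

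for all $d$ and $x$. Dividing and maximizing over $d$ gives the claim. ∎

### D.2 Proof of Theorem 5.2

**Part 1.** Write

$$g_i=\ell_i+\mathrm{gap}_R,\qquad\hat g_i=\ell_i+\mathrm{gap}_{\hat R_i},\qquad w_i=w_{R,\ell_i},\qquad\hat w_i=w_{\hat R_i,\ell_i}.$$

Then $w_{i-1}\le w_i\le2w_{i-1}$ and $\sum_xw_i(x)\le N$. We prove by induction that

$$\tfrac23\,g_i\le\hat g_i\le\tfrac43\,g_i\quad\text{on }\Omega.\tag{4}$$

This implies $\tfrac34w_i\le\hat w_i\le\tfrac32w_i$.

For $i=0$, inequality (4) holds because $\hat g_0=\ell_0\ge3$ and $0\le\mathrm{gap}_R\le1$.

If (4) holds for $i-1$, then

$$D_i\ge\frac{w_{i-1}}{2N}\ge\frac{w_i}{4N}\ge6\epsilon\,w_i.\tag{5}$$

Put $B=\hat R_i-R$. For all $d,d'\in\Omega$, inequality (5) gives

$$|\langle B,d-d'\rangle|\le\big(g_i(d)+g_i(d')\big)\sum_x|B(x)|\,w_i(x)\le\tfrac16\big(g_i(d)+g_i(d')\big).$$

Let $d^*$ be optimal for $R$, and let $\hat d$ be optimal for $\hat R_i$. Then

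$$\hat g_i(d)\ge\ell_i+\langle\hat R_i,d^*-d\rangle\ge g_i(d)-\tfrac16\big(g_i(d)+\ell_i\big)\ge\tfrac23\,g_i(d).$$

In the other direction,

$$\begin{aligned}
\hat g_i(d)&=\ell_i+\langle\hat R_i,\hat d-d\rangle\\
&\le g_i(d)-\mathrm{gap}_R(\hat d)+\tfrac16\big(g_i(d)+\ell_i+\mathrm{gap}_R(\hat d)\big)\le\tfrac43\,g_i(d).
\end{aligned}$$

This completes the induction.

For the returned policy $\hat d$ we have $\hat g_k(\hat d)=\ell\le\hat g_k(d)$ for all $d$. Hence

$$\max_{d\in\Omega}\frac{|d(x)-\hat d(x)|}{\hat g_k(d)}\le2\hat w_k(x)\le3w_k(x).$$

By (5), the condition of Proposition 5.1 holds for $D_k$.

**Part 2.** Suppose a method uses $D_1,\dots,D_j$, receives $R$ each time, and certifies $\hat d$. Fix $x$, and take any $t>0$ with $t\max_iD_i(x)\le\epsilon$. Both $R+t\mathbf 1_x$ and $R-t\mathbf 1_x$ are consistent with all the error bounds. So for all $d,d'\in\Omega$,

$$\langle R+t\mathbf 1_x,\,d-\hat d\rangle\le\ell,\qquad\langle R-t\mathbf 1_x,\,d'-\hat d\rangle\le\ell.$$

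Adding these inequalities and using $\mathrm{gap}_R(\hat d)\ge0$ gives

$$t\,\big(d(x)-d'(x)\big)\le2\ell+\mathrm{gap}_R(d)+\mathrm{gap}_R(d').$$

Thus $t\,w_{R,\ell}(x)\le1$ for every such $t$, and so $\epsilon\,w_{R,\ell}(x)\le\max_iD_i(x)$. Summing over $x$ yields $\epsilon N\le j$. ∎

### D.3 Proof of Proposition 5.3

Take a Label Cover instance from Fact A.2. The initial state is the left endpoint $u$ of a uniformly random edge. Action $\alpha\in[q]$ selects a uniformly random edge $e=(u,v)$ at $u$ and leads to the state $(v,\phi_e(\alpha))$. These second-layer states lead to an absorbing sink. One extra action leads from $u$ directly to the sink.

Let $\hat R=0$, and let $\hat d$ always play the extra action. At MSE $\epsilon^2$, the largest gap of $\hat d$ is $\epsilon\max_d\|d-\hat d\|_*$, where $\|v\|_*^2=\sum_xv(x)^2/D(x)$.

Let $\nu$ be the law of the right endpoint of a uniformly random edge. Give each second-layer pair $((v,\beta),a)$ data mass $\theta\nu(v)$, and spread the remaining mass uniformly over the other pairs. Choose $\theta$ inverse-polynomially small, so that the remaining mass is at least $1/2$ and

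$$Z:=\gamma^2(1-\gamma)^2/\theta\ \ge\ 4nq^c.$$

Pairs outside the second layer have data mass at least $1/(2n)$, so they contribute at most $4n$ to $\|d-\hat d\|_*^2$. The second layer contributes

$$Z\sum_v\nu(v)\sum_{\beta,a}P(\beta,a\mid v)^2.$$

Here $P(\beta,a\mid v)$ is the probability of reaching $(v,\beta)$ and playing $a$, divided by $\nu(v)$. For each $v$, these numbers sum to at most $1$.

If the value is $1$, a deterministic policy following a satisfying labeling makes this contribution equal to $Z$.

In general, the contribution is at most $Z\sum_v\nu(v)\max_\beta P(\beta\mid v)$. This last sum is at most the value. To see this, label each $v$ with its most likely $\beta$, and label each $u$ by sampling from the policy.

So $\max_d\|d-\hat d\|_*^2$ is at least $Z$ when the value is $1$, and at most $2Zq^{-c}$ when the value is at most $q^{-c}$. Since $q$ can be arbitrarily large, no constant-factor approximation is possible unless P = NP. ∎
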